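# Speed Limit of Safe Adaptive Scan for Atomic Force Microscopy: Asymptotically Tight Bounds for Linear Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly an atomic force microscope can scan an unknown sample without violating its constraints. The instrument is a known stable linear system with convex constraints and response latencies. It measures heights exactly and moves forward along a prescribed path. A policy is safe if it respects the constraints on every sample obeying a given slope bound. In the limit of large sample features, the shortest safe scan duration is shown to be the integral of a convex function of the local slope. One function applies when the scan lines are far apart and the slopes stay strictly below the bound. Another applies when the line spacing tends to zero. The lower bounds cover all combinations of Z control, line-to-line learning and scan rate adaptation, including those tailored to the sample. An adaptation law that does not know the sample meets them to any prescribed relative accuracy. Closed forms are given for a fixed Z loop and for a delayed ideal actuator. For the latter, with equal lateral and vertical latencies, the problem is also solved exactly for every sample and line spacing.

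## I. Introduction

In Atomic Force Microscopy (AFM), a tip travels over a surface while a vertical actuator follows the topography. The regulation error determines the tip-sample force, and one large excursion can damage the sample. This restricts the imaging speed. Estimates of the permissible speed in terms of cantilever response and loop delay are given in [2], [3].

Three remedies are in common use. The Z controller can be improved, the previous scan line can be fed forward [4], and the scan rate can be adapted [5], [6]. Wang *et al.* [1] treat the last remedy as an online optimisation problem. Their extremum-seeking scheme approximately tracks the best scan rate for each line, provided that the cost is unimodal and the number of lines $N$ is large enough. It does not enforce an error bound during the scan, and its target is a single rate per line. Their work leaves open how short the scan can be when all three remedies are available, and how this depends on $N$.

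The closest general work is that of Janson, Hu and Pavone [7]. They measure a motion planner against the best policy that is tailored to the actual environment but remains safe in all environments. Their policies attain this benchmark if the environment is guessed correctly, and they do not characterise the loss otherwise. Reference governors enforce constraints [8], and have regret guarantees for time-varying costs [9], but these results do not determine the minimum duration on an unknown path. Delay-induced error bounds for trail following at a fixed speed appear in [10]. For a known path, free timing can remove the limitations due to unstable zeros [11].

This paper evaluates the benchmark of [7] for AFM and attains it without a correct guess. The instrument is assumed known, stable and linear, with convex constraints, exact height measurement and forward motion along a prescribed path. There are three contributions.

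1. For samples with large features, the optimal duration is asymptotic to $\int F(d'(s))\,ds$, where $d$ is the height along the path and $F$ is a convex function determined by the instrument and the slope bound. This holds for widely spaced lines and slopes strictly below the bound. For closely spaced lines it holds with a function $F_0\le F$. One adaptation law is nearly optimal in both regimes, for all such samples at once (Theorem 1).
2. The function $F$ is computed for any fixed stable Z loop with integral action, and for the best of all controllers of a delayed ideal actuator. A real unstable zero is shown to limit the speed on widely spaced lines despite the free timing (Theorems 2 and 3).
3. For the ideal actuator with equal lateral and vertical latencies, an exactly optimal policy is given for every sample and path. On a flat sample it exhibits a sharp threshold in $N$ (Theorem 4 and Corollary 2).

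The optimisation over scan rates is not convex, because the sample is a nonlinear function of position. The main step is to regard the slope under the tip as a signal in time, chosen by an opponent. The situations that a safe policy may enter then form a convex set.

Several standard ideas are borrowed: nonanticipative strategies [12], convexity of controlled invariant sets for parameter-varying systems [13], averaging to a steady state as in economic predictive control [14], and keeping a backup manoeuvre available [7], [15].

Section II formulates the problem. Section III presents the adaptation law and the main theorem, which is proved in the Appendix. Section IV solves three scenarios explicitly, and Section V concludes.

## II. Problem Formulation

### A. System Model

The scan path is a unit-speed curve $\gamma:[0,\infty)\to\mathbb R^2$, and the scan is complete when the tip reaches $\gamma(X)$. The linear velocity is $v(t)\ge0$, and the distance travelled is $x(t)=\int_0^t v$. In the terms of [1], $v$ is the scan rate multiplier times the nominal linear velocity. Relations between signals are understood almost everywhere.

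**Assumption 1.** A sample is any function $f:\mathbb R^2\to\mathbb R$ with Lipschitz constant at most $\Lambda$, where $\Lambda>0$ is known. The height under the tip is measured exactly.

Such a bound is supplied by the cone angle of the tip. The *profile* is $d=f\circ\gamma$. The disturbance rate $w(t)=\frac{d}{dt}d(x(t))$ satisfies $|w|\le\Lambda v$. Let $u$ collect any further control inputs, and write $z=(u,v,w)$. In a scan, $z=0$ for $t<0$.

**Assumption 2.** The constrained outputs are
$$
y(t)=(\mathcal Gz)(t):=D\begin{bmatrix}u(t)\\ v(t)\end{bmatrix}+\int_0^\infty G(s)z(t-s)\,ds, \tag{1}
$$
where $D$ and $G$ are known and $G$ is integrable. The signals $u$ and $v$ are among the components of $y$. The constraint is $y(t)\in\mathcal Y$, where $\mathcal Y$ is compact, convex and contains the closed ball of radius $b>0$ about the origin.

Three constants are used throughout. The largest value of $v$ on $\mathcal Y$ is $\bar v$. The constant $B$ bounds $|z|$ whenever $(u,v)$ comes from a point of $\mathcal Y$ and $|w|\le\Lambda v$. The speed $v_0>0$ is so small that $|y|\le b$ whenever $u=0$, $0\le v\le v_0$ and $|w|\le\Lambda v_0$ at all times.

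*Remark 1.* The outputs may include the regulation error, actuator rates and filtered versions of $v$ that represent the burden on the XY scanner. Delays, resonances and unstable zeros are allowed. The tip is assumed to stay on the path.

**Example 1 (fixed Z controller).** Consider a stable Z loop with integral action, as in [1]. Let $g$ be the step response of its sensitivity function, which is integrable. There is no input $u$, the regulation error is $e=g*w$, and the constraints are $|v|\le\bar v$ and $|e|\le\delta$.

**Example 2 (ideal Z actuator).** Let $e=d(x)-p$ with $e(0)=0$, where the vertical velocity $\dot p$ is commanded freely after a latency $h$. The constraints are $|v|\le\bar v$, $|e|\le\delta$ and $|\dot p|\le\bar p$, with $\bar p\ge3\Lambda\bar v$.

To obtain (1), write $\dot p(t)=u(t)+e(t-h)/h$. The equation $\dot e(t)=-e(t-h)/h$ is exponentially stable, so $e$ is the convolution of $w-u$ with an integrable kernel. Commanding $u$ with latency $h$ is equivalent to commanding $\dot p$ with that latency. The redundant bound $|u|\le\bar p+\delta/h$ makes $\mathcal Y$ compact.

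### B. Definition of Optimal Scan Duration

Let $h>0$ and $m>0$ be the vertical and lateral latencies. A *policy* assigns inputs $(u,v)$ to each sample, and the resulting $z$ is called a *run*. Policies are causal in the following sense. If two samples coincide on $\gamma([0,x(t)])$, where $t\ge0$ and $x$ refers to the first run, then the two runs have the same $u$ up to time $t+h$ and the same $v$ up to time $t+m$.

A policy is *safe* if $y\in\mathcal Y$ at all times on every sample. Let $T(\pi,f)$ be the time at which the policy $\pi$ reaches $X$ on the sample $f$, and define
$$
T^*(f)=\inf\{T(\pi,f):\pi\text{ is safe}\}. \tag{2}
$$

*Remark 2.* The policies in (2) may be nonlinear and may remember all previous lines. They may even be designed for $f$, provided that they remain safe on other samples.

The main theorem concerns a sequence of scans $(\gamma,X,f)$ with $X\to\infty$ on a fixed instrument. The sequence index is suppressed. For $R\ge2$, a point $s$ with $[s-R,s+R]\subset[0,X]$ is called

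- *$R$-regular* if the essential oscillations of $\gamma'$ and $d'$ on $[s-R,s+R]$ are at most $1/R$;
- *$R$-isolated* if $\gamma([0,s-R])$ is at distance at least $R/2$ from $\gamma(s)$;
- *$R$-covered* if every point of $\gamma([s-R,s+R])$ is within $1/R$ of $\gamma([0,s-R])$.

A property holds at *most points* if it fails on a subset of $[0,X]$ of length $o(X)$.

**Assumption 3.** For every $R$, most points are $R$-regular.

The sequence is *sparse* if, for every $R$, most points are $R$-isolated. It is *dense* if, for every $R$, most points are $R$-covered.

**Example 3.** Let $\varphi$ be a sample that is $C^1$ outside a closed set of zero area, such as a grating with sloping walls. Magnify it to $f(q)=L\varphi(q/L)$. Scan $[0,L]^2$ along $N$ parallel lines of spacing $\ell=L/(N-1)$, joined at alternate ends, and let $L,N\to\infty$.

After rescaling, normalised arc length converges weakly to area on the unit square. Hence only a small fraction of the path lies near the exceptional set or the boundary. Elsewhere $\nabla\varphi$ is uniformly continuous, so Assumption 3 holds. The sequence is sparse if $N/L\to0$ and dense if $N/L\to\infty$.

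A sparse sequence satisfying Assumption 3 also results from magnifying a $C^1$ sample together with a fixed piecewise $C^1$ pattern having finitely many self-intersections, such as a spiral.

## III. Adaptation Law Design

### A. Sustainable Speeds

Let $\Sigma$ be the set of measurable signals $\alpha:(0,\infty)\to[-\Lambda,\Lambda]$. Such a signal describes the slope that the tip will meet as a function of time. A *reaction* is a family of signals $z^\alpha=(u^\alpha,v^\alpha,w^\alpha)$ on $\mathbb R$, indexed by $\alpha\in\Sigma$, with $|z^\alpha|\le B$ and $v^\alpha\ge0$, such that:

- **(R1)** $w^\alpha=\alpha v^\alpha$ on $(0,\infty)$.
- **(R2)** On $(-\infty,0]$, $w^\alpha$ does not depend on $\alpha$. If $\alpha=\alpha'$ on $(0,t)$, where $t\ge0$, then $u^\alpha=u^{\alpha'}$ up to $t+h$ and $v^\alpha=v^{\alpha'}$ up to $t+m$.
- **(R3)** $\mathcal Gz^\alpha\in\mathcal Y$ on $\mathbb R$.

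The *prefix* of a signal $z$ is the part already committed at time zero:
$$
\big(u|_{(-\infty,h]},\ v|_{(-\infty,m]},\ w|_{(-\infty,0]}\big).
$$
All members of a reaction have the same prefix. Identifying vectors with constant signals, define
$$
\begin{aligned}
\mathcal K&=\{(v,r):|r|\le\Lambda v,\ (u,v,r)\text{ is the prefix of a reaction for some }u\},\\
\mathcal K_0&=\{(v,r):|r|\le\Lambda v,\ \mathcal G(u,v,r)\in\mathcal Y\text{ for some }u\}.
\end{aligned}
$$
Thus $\mathcal K_0$ contains the admissible steady motions, and $\mathcal K$ contains those from which any future topography can be survived. For $|\sigma|\le\Lambda$, let
$$
F(\sigma)=\frac1{\max\{v:(v,\sigma v)\in\mathcal K\}},\qquad
F_0(\sigma)=\frac1{\max\{v:(v,\sigma v)\in\mathcal K_0\}}. \tag{3}
$$
Proposition 1 in the Appendix shows that these functions are well defined, convex and continuous, and that $1/\bar v\le F_0\le F\le1/v_0$.

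### B. Adaptation Law

Fix a margin $\eta\in(0,1)$. First choose $W\ge\max\{h,m\}$ such that
$$
B\int_0^\infty|G(s)|\min\{1,s/W\}\,ds\le\eta b/3. \tag{4}
$$
Next choose $\theta>0$ such that, for Lipschitz signals $\xi$,
$$
\|\xi\|_\infty\le\theta,\quad \|\dot\xi\|_\infty\le2\Lambda\bar v
\quad\Longrightarrow\quad \|\mathcal G(0,0,\dot\xi)\|_\infty\le\eta b/3. \tag{5}
$$
Finally, put $C=5W+1/((1-\eta)v_0)$. Choose $M\ge C\bar v/\eta$ so large that $F$ and $F_0$ vary by at most $\eta/\bar v$ on intervals of length $2\theta/M$.

The law $\pi_\eta$ is made of *moves*, each preceded by a pause of duration $W$ with $u=0$ and $v=0$. Within a move, time is counted from its start. For a move that starts at position $s$ with slope estimate $\hat\sigma$, the prediction error is
$$
\xi(t)=d(x(t))-d(s)-\hat\sigma\,(x(t)-s).
$$

**Crawl.** Advance one unit of length with $u=0$ and $v=(1-\eta)v_0$.

**Informed move.** Let $\hat v=1/F_0(\hat\sigma)$, and take $\hat u$ with $\mathcal G(\hat u,\hat v,\hat\sigma\hat v)\in\mathcal Y$. Apply $\lambda(t)(\hat u,\hat v)$. The envelope $\lambda$ rises linearly from $0$ to $1-\eta$ in time $W$, stays constant, and falls linearly to $0$ in time $W$. Its plateau is chosen so that the distance covered is $M$.

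**Blind move.** Let $\hat v=1/F(\hat\sigma)$, and take a reaction with constant prefix $(\hat u,\hat v,\hat\sigma\hat v)$. Let $t_a$ be the first time at which $|\xi|=\theta$ or $x=s+M$, and put
$$
\lambda(t)=(1-\eta)\Big[\min\Big\{\frac tW,\ 1,\ \frac{t_a+2W-t}{W}\Big\}\Big]_+ .
$$
Apply $\lambda(t)(\hat u,\hat v)$ until $t_a$. From $t_a$ to $t_a+2W$, apply $\lambda(t)(u^\alpha,v^\alpha)(t-t_a)$. Here $\alpha(\tau)=w(t_a+\tau)/v(t_a+\tau)$ is the measured slope, taken to be zero where $v=0$ and after the move.

The moves are grouped into *cycles*. At the start of a cycle, at position $s$, the law tests whether some $\hat\sigma\in[-\Lambda,\Lambda]$ satisfies
$$
|\tilde d(s+c)-d(s)-\hat\sigma c|\le\theta,\qquad 0\le c\le M, \tag{6}
$$
for the profile $\tilde d$ of every sample consistent with the measurements so far. If so, the cycle is one informed move with that $\hat\sigma$. Otherwise it is a crawl followed by a blind move, with $\hat\sigma$ equal to the mean slope over the crawl. All choices are made by fixed selection rules.

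### C. Optimality Analysis

**Theorem 1.** Under Assumptions 1 and 2, $\pi_\eta$ is a safe policy on every path. Consider a sequence of scans that also satisfies Assumption 3.

(a) If the sequence is sparse and its samples have Lipschitz constants at most some fixed $\Lambda_0<\Lambda$, then
$$
T^*(f)=(1+o(1))\int_0^XF(d'(s))\,ds. \tag{7}
$$

(b) If the sequence is dense, then
$$
T^*(f)=(1+o(1))\int_0^XF_0(d'(s))\,ds. \tag{8}
$$
The lower bound in (8) applies to every run that satisfies the constraints, even one planned with full knowledge of the sample.

In both cases,
$$
\limsup\frac{T(\pi_\eta,f)}{T^*(f)}\le\frac{1+2\eta}{1-\eta}.
$$

*Proof:* The proof is given in the Appendix. ∎

The weak convergence in Example 3 gives the following consequence.

**Corollary 1.** Under Assumptions 1 and 2, consider the raster scans of Example 3, with lines along the first coordinate. If $N/L\to0$ and $\varphi$ has Lipschitz constant less than $\Lambda$, then
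$$
\frac{T^*}{NL}\longrightarrow\iint_{[0,1]^2}\frac{F(\partial_1\varphi)+F(-\partial_1\varphi)}2 .
$$
If $N/L\to\infty$, the same limit holds with $F_0$ in place of $F$.

*Remark 3.* The difference $F-F_0$ is the time per unit length spent guarding against features that have not been seen. On sparse lines no learning scheme avoids it, and on dense lines it disappears. Assumption 3 is needed only to evaluate the duration. Safety holds on all samples, however rough.

## IV. Explicit Results

### A. Scenario One: Fixed Z Controller

**Theorem 2.** For Example 1,
$$
F(\sigma)=\max\Big\{\frac1{\bar v},\ \frac1\delta\sup_{t\ge0}\Big(|\sigma|\,\Big|\int_t^\infty g\Big|+\Lambda\int_{(t-m)_+}^t|g|\Big)\Big\}, \tag{9}
$$
and $F_0(\sigma)=\max\{1/\bar v,\ |\sigma|\,|\int_0^\infty g|/\delta\}$.

*Proof:* Consider a reaction with constant prefix $(v,r)$. If $\alpha$ vanishes after time $m$, then for $t\ge0$,
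$$
e(t)=r\int_t^\infty g+v\int_0^{\min\{t,m\}}g(t-\tau)\alpha(\tau)\,d\tau .
$$
The error is continuous, so $|e(t)|\le\delta$ for every $t$. Maximising over $\alpha$ gives
$$
|r|\,\Big|\int_t^\infty g\Big|+\Lambda v\int_{(t-m)_+}^t|g|\le\delta\qquad\text{for all }t\ge0 .
$$
Conversely, suppose that this holds, with $v\le\bar v$ and $|r|\le\Lambda v$. Stopping at time $m$ produces the displayed error for every $\alpha$, and is therefore a reaction. This proves (9). The formula for $F_0$ follows from the steady error $r\int_0^\infty g$. ∎

### B. Comparison with Existing Adaptive Scan

An integral controller with a fast actuator has $g(t)=e^{-Kt}$. The supremum in (9) is then attained at $t=m$, so
$$
F(\sigma)=\max\Big\{\frac1{\bar v},\ \frac{e^{-Km}|\sigma|+(1-e^{-Km})\Lambda}{K\delta}\Big\},\qquad
F_0(\sigma)=\max\Big\{\frac1{\bar v},\ \frac{|\sigma|}{K\delta}\Big\}.
$$
The following comparisons refer to the limit in Theorem 1.

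On sparse lines, safe adaptation saves at most the fraction $e^{-Km}$ of the time taken at the worst-case fixed speed $\min\{\bar v,K\delta/\Lambda\}$. The instrument in [1] has $1/K\approx3$ ms and an XY time constant of about 3 ms. Using the latter as a rough stand-in for $m$ gives a saving of at most about 37%.

On dense lines, much can be gained by varying the speed within a line. Consider a flat-topped grating whose walls have slope $\pm\sigma_0$ and occupy a fraction $\phi$ of each line, with $\bar v\ge K\delta/\sigma_0$. A velocity that is constant along each line needs time $\sigma_0/(K\delta)$ per unit length. By (8), the optimum is $\phi\sigma_0/(K\delta)+(1-\phi)/\bar v$. The ratio tends to $1/\phi$ as $\bar v$ grows.

### C. Scenario Two: Arbitrary Z Controller

**Theorem 3.** (a) For Example 2, $F_0=1/\bar v$ and
$$
F(\sigma)=\max\Big\{\frac1{\bar v},\ \frac{\Lambda\min\{h,m\}+\tfrac12(h-m)_+|\sigma|}{\delta}\Big\}. \tag{10}
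$$

(b) Under Assumptions 1 and 2, suppose that $y$ includes the error $e$, constrained by $|e|\le\delta$, and an actuator input rate $\nu$. Suppose that $\dot e=w-P*\nu$ for every bounded $z$, where $P$ is a causal integrable kernel whose Laplace transform vanishes at a real $\beta>0$. Then
$$
F(\sigma)\ge\frac{|\sigma|+\Lambda(1-e^{-\beta m})}{2\beta\delta}.
$$

*Proof:* Consider a constant prefix with $r\ge0$; the case $r<0$ is symmetric. Let $e_0$ be the constant value of $e$ before time zero.

(a) In any reaction, $\dot p=r$ up to time $h$. Put $\mu=\min\{h,m\}$. The slope $\alpha=\Lambda$ gives
$$
e(\mu)=e_0+(\Lambda v-r)\mu\le\delta .
$$
The slope equal to $-\Lambda$ until $\mu$, and zero afterwards, gives
$$
e(h)=e_0-\Lambda v\mu-rh\ge-\delta .
$$
Subtraction yields
$$
2\Lambda v\mu+r(h-\mu)\le2\delta. \tag{11}
$$

Conversely, assume (11), $v\le\bar v$ and $r\le\Lambda v$. If $m\le h$, take $e_0=\delta-(\Lambda v-r)m$. Stop the lateral motion at time $m$ and the vertical motion at time $h$. For every $\alpha$ and $t$,
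$$
-\delta\le e_0-\Lambda vm-rh\le e(t)\le e_0+(\Lambda v-r)m=\delta .
$$
If $m>h$, keep $v$ constant and take $\dot p(t)=w(t-h)$, with $e(t)=\int_{t-h}^tw$. Then $|e|\le\Lambda vh\le\delta$. Both constructions are reactions, which proves (10). Steady motion with $e=0$ is admissible at speed $\bar v$, so $F_0=1/\bar v$.

(b) In a reaction with constant prefix, $\nu$ equals a constant $\nu_0$ before time zero, and $P*\nu_0=r$. Hence $\dot e=(w-r)-P*(\nu-\nu_0)$. Taking Laplace transforms at $\beta$ gives
$$
\Big|\int_0^\infty \exp(-\beta t)(w-r)\,dt\Big|=\Big|\beta\int_0^\infty \exp(-\beta t)\,e(t)\,dt-e_0\Big|\le2\delta .
$$
For $\alpha=-\Lambda$ until time $m$ and zero afterwards, the left side is $(r+\Lambda v(1-e^{-\beta m}))/\beta$. ∎

*Remark 4.* If $m\ge h$, then (10) does not depend on the slope, and a fixed rate is asymptotically optimal in the setting of Theorem 1(a). If $m$ is negligible, (10) limits the vertical speed to $2\delta/h$.

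### D. Scenario Three: Arbitrary Line Spacing

Theorem 1 does not cover a fixed positive line spacing. For Example 2 with $m=h$, every spacing can be treated without taking a limit. For $0\le a\le s$, define
$$
d^+(a,s)=\min_{0\le s'\le a}\big[d(s')+\Lambda|\gamma(s)-\gamma(s')|\big],
$$
$$
d^-(a,s)=\max_{0\le s'\le a}\big[d(s')-\Lambda|\gamma(s)-\gamma(s')|\big].
$$
These are the profiles of the largest and smallest samples that agree with $f$ on $\gamma([0,a])$ [16]. Their midpoint is the central estimate of set-membership identification [17]. Let $\Delta=d^+-d^-$, and define the *reach*
$$
\rho(a)=\sup\{s\ge a:\Delta(a,s')\le2\delta\text{ for all }s'\in[a,s]\}.
$$
Since $\Delta$ is nonincreasing in $a$, the reach is nondecreasing. Set $x^*=0$ for $t\le0$, and define, in successive steps of length $h$,
$$
\begin{aligned}
x^*(t)&=\min\Big\{\bar vt,\ \inf_{0\le t'\le t}\big[\rho(x^*(t'-h))+\bar v(t-t')\big]\Big\},\\
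p^*(t)&=\tfrac12(d^++d^-)\big(x^*(t-h),x^*(t)\big).
\end{aligned} \tag{12}
$$

**Theorem 4.** Under Assumption 1, consider Example 2 with $m=h$. Then (12) is a safe policy. On every path and every sample, every safe policy satisfies $x(t)\le x^*(t)$ for all $t$. In particular, (12) attains $T^*(f)$ for all $f$.

*Proof:* For $0\le t_1\le t_2$, the definition gives
$$
x^*(t_2)=\min\Big\{x^*(t_1)+\bar v(t_2-t_1),\ \inf_{t_1\le t'\le t_2}\big[\rho(x^*(t'-h))+\bar v(t_2-t')\big]\Big\}. \tag{13}
$$
If $x^*$ is nondecreasing up to $t_2-h$, the infimum is at least $\rho(x^*(t_1-h))\ge x^*(t_1)$. By induction, $0\le\dot x^*\le\bar v$.

Up to time $t+h$, both signals in (12) depend only on heights measured by time $t$, so they define a policy. Since $x^*(t)\le\rho(x^*(t-h))$ and $\Delta$ is continuous, $|e|\le\Delta/2\le\delta$. The functions $d^\pm$ are $2\Lambda$-Lipschitz in $a$ and $\Lambda$-Lipschitz in $s$, so $|\dot p^*|\le3\Lambda\bar v$. The policy is therefore safe.

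Now take any safe policy, and let $a=x(t-h)$. The two extreme samples that agree with $f$ on $\gamma([0,a])$ produce the same $x$ and $p$ as $f$ up to time $t$. Both must stay within $\delta$ of $p$. Hence $\Delta(a,s)\le2\delta$ for $a\le s\le x(t)$, that is,
$$
x(t)\le\rho(x(t-h)). \tag{14}
$$
Together with $\dot x\le\bar v$ and the monotonicity of $\rho$, this gives $x\le x^*$ by induction in steps of length $h$. ∎

**Corollary 2.** In the setting of Theorem 4, consider a raster of $N$ lines of length $L$ and spacing $\ell=L/(N-1)$. Let $v_c=\min\{\bar v,\delta/(\Lambda h)\}$.

(a) If $\ell\le\delta/\Lambda$, then for every sample,
$$
T^*\le NL/\bar v+Nh+L/v_c .
$$

(b) If $f$ is $\Lambda_0$-Lipschitz with $\Lambda_0<\Lambda$, and $\ell>\dfrac\delta\Lambda\cdot\dfrac{\Lambda+\Lambda_0}{\Lambda-\Lambda_0}$, then
$$
T^*\ge Nh\big(\Lambda(L-\ell)/\delta-1\big).
$$

*Proof:* (a) The constant speed $v_c$ with $p(t)=d(x(t-h))$ is safe. By Theorem 4, $x^*$ finishes the first line by time $L/v_c$. Every later line, together with the segment leading to it, lies within $\ell$ of the previous line. Once the previous line is finished, the reach therefore extends to the end of the new one. By (13), that end is reached within a further time $h+(L+\ell)/\bar v$. Summing proves the bound.

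(b) Let $a<s=a+c$ lie on one line, with $a$ at least $\ell$ from its start. Among the points $s'\le a$ of that line, the smallest term in the definition of $d^+(a,s)$ is $d(a)+\Lambda c$. All other earlier points are at least $\ell$ from $\gamma(s)$, so their terms are at least
$$
d(s)+(\Lambda-\Lambda_0)\ell\ge d(a)-\Lambda_0c+(\Lambda-\Lambda_0)\ell .
$$
The same argument applies to $d^-$. Thus $\Delta(a,s)=2\Lambda c$ whenever $c\le\ell(\Lambda-\Lambda_0)/(\Lambda+\Lambda_0)$.

It follows that $\rho(a)=a+\delta/\Lambda$ as long as this point precedes the end of the line. Iterating (14) shows that each line takes at least $h(\Lambda(L-\ell)/\delta-1)$. ∎

*Remark 5.* On a flat sample the two cases meet at $N-1=\Lambda L/\delta$. If $\Lambda h\bar v>\delta$ and $L$ is large, adding the one line that crosses this threshold shortens the optimal scan by a factor close to $\Lambda h\bar v/\delta$. A finer image can thus take much less time than a coarser one.

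## V. Conclusion

For known linear instruments with exact measurements, the shortest safe scan of a sample with large features has been determined in the sparse and dense regimes of Theorem 1. A single adaptation law approaches it without prior knowledge of the sample. For an ideal actuator with equal latencies, the optimum has been found exactly at every line spacing. Intermediate spacings for general instruments, measurement noise and optimisation of the path are not treated, and the laws have not been tested experimentally.

## Appendix: Proof of Theorem 1

For an integer $k\ge1$, put $c_k=k/(k+1)$. A *$k$-reaction* is defined like a reaction, with two changes: (R1) becomes $w^\alpha=c_k\alpha v^\alpha$, and (R3) is required only on $(-\infty,k]$. Let $\mathcal S_k$ be the set of prefixes of $k$-reactions. Let $\mathcal S_\infty$ be the set of prefixes of reactions, and put $c_\infty=1$. All spaces of bounded signals carry the weak\* topology.

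The lower bound uses Propositions 1–3, and the upper bound uses Propositions 1 and 4. Assumptions 1 and 2 are in force throughout.

**Proposition 1.** The sets $\mathcal S_k$ are convex, compact and decreasing, and their intersection is $\mathcal S_\infty$. The functions in (3) are well defined, convex and continuous, and $1/\bar v\le F_0\le F\le1/v_0$.

**Proposition 2.** For each $\varepsilon>0$, the following holds for all sufficiently large $k$. Let a run $z$ satisfy the constraints and cover an arc of length $k$ and mean slope $\sigma$ during $[t_0,t_1]$. Then
$$
t_1-t_0\ge k(F_0(\sigma)-\varepsilon).
$$
If the prefix of $z(t+\cdot)$ lies in $\mathcal S_k$ for all $t\in[t_0,t_1]$, then also
$$
t_1-t_0\ge k(F(\sigma)-\varepsilon).
$$

**Proposition 3.** Given $k\ge\max\{h,m\}$ and $\Lambda_0<\Lambda$, the following holds for all sufficiently large $R$. Let $z$ be the run of a safe policy on a $\Lambda_0$-Lipschitz sample, and let $s$ be $R$-regular and $R$-isolated. If $|x(t)-s|\le k$, then the prefix of $z(t+\cdot)$ lies in $\mathcal S_k$.

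**Proposition 4.** Parameters satisfying (4) and (5) exist, and $\pi_\eta$ is a safe policy.

### A. Proof of Proposition 1

Take one copy of the ball $\{\|z\|_\infty\le B\}$ for each $\alpha\in\Sigma$. Their product is compact by the Banach–Alaoglu and Tychonoff theorems.

For fixed $\alpha$, multiplication by $\alpha$ is linear and weak\* continuous. So is $\mathcal G$, which is the adjoint of a bounded operator on $L^1$. The signals taking values in $\mathcal Y$ on a given interval form a closed convex set, because $\mathcal Y$ is an intersection of countably many half-spaces. Condition (R2) and the inequality $v^\alpha\ge0$ are also closed and convex.

Hence the $k$-reactions form a compact convex set. The prefix map is linear and continuous, so $\mathcal S_k$ is compact and convex.

If $j\le k\le\infty$, replacing $\alpha$ by $(c_j/c_k)\alpha$ turns a $k$-reaction into a $j$-reaction with the same prefix. Thus $\mathcal S_k\subset\mathcal S_j$. If a prefix lies in every finite-index $\mathcal S_k$, choose a $k$-reaction with that prefix for each $k$, and take a cluster point in the product. Since $c_k\to1$, the cluster point satisfies (R1)–(R3). The prefix therefore lies in $\mathcal S_\infty$.

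It follows that $\mathcal K$ is compact and convex. The same holds for $\mathcal K_0$ directly from its definition. Condition (R3) at negative times gives $\mathcal K\subset\mathcal K_0$. Keeping $u=0$ and $v=v_0$ is a reaction, so $(v_0,\sigma v_0)\in\mathcal K$. This proves the stated bounds.

Finally, $F(\sigma)$ and $F_0(\sigma)$ are the gauges of $\mathcal K$ and $\mathcal K_0$ evaluated at $(1,\sigma)$. They are finite, convex and lower semicontinuous on a compact interval, and hence continuous.

### B. Proof of Proposition 2

Suppose that the second claim fails for arbitrarily large $k$, with runs $z_k$, slopes $\sigma_k$ and durations $T_k<k(F(\sigma_k)-\varepsilon)$. The speed limit gives $T_k\ge k/\bar v\to\infty$. Define
$$
\bar z_k(\tau)=\frac1{T_k}\int_{t_0}^{t_1}z_k(t+\tau)\,dt .
$$
By Fubini's theorem, the value of a weak\* continuous linear functional at the prefix of $\bar z_k$ is an average of its values on $\mathcal S_k$. Since $\mathcal S_k$ is closed and convex, the separation theorem places this prefix in $\mathcal S_k$.

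Moreover,
$$
|\bar z_k(\tau)-\bar z_k(0)|\le\frac{2B|\tau|}{T_k},\qquad
\bar z_k(0)=\Big(\bar u_k,\ \frac k{T_k},\ \frac{\sigma_kk}{T_k}\Big),
$$
where $\bar u_k$ is the mean of the input $u$. Along a subsequence, $\sigma_k\to\sigma$ and $\bar z_k$ converges locally uniformly to a constant $(u,v,\sigma v)$. Being bounded, it also converges weak\*.

The limiting prefix lies in every $\mathcal S_j$, so $(v,\sigma v)\in\mathcal K$ and $vF(\sigma)\le1$. On the other hand, continuity of $F$ gives $1\le v(F(\sigma)-\varepsilon)$. These inequalities are incompatible.

The first claim is proved in the same way. Convexity gives $\mathcal G\bar z_k\in\mathcal Y$, so the limit satisfies $(v,\sigma v)\in\mathcal K_0$.

### C. Proof of Proposition 3

Put $a=x(t)$ and $H=\bar v(k+m)$. Choose $R\ge k+H$ such that
$$
\max\{\Lambda_0,c_k\Lambda\}\le(1-1/R)\Lambda,\qquad
2\Lambda H\le(\Lambda-\Lambda_0)(R/2-k-H). \tag{15}
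$$

*Step 1: earlier measurements do not restrict the profile ahead.* Let $a\le a'\le a+H$. Suppose that $\tilde d$ equals $d$ on $[0,a]$ and is $c_k\Lambda$-Lipschitz on $[a,a']$. The claim is that $\tilde d$ is the profile on $[0,a']$ of some sample.

By McShane's theorem [16], a real $\Lambda$-Lipschitz function on a subset of $\mathbb R^2$ extends to $\mathbb R^2$ with the same constant. It therefore suffices to show that
$$
|\tilde d(s_2)-\tilde d(s_1)|\le\Lambda|\gamma(s_2)-\gamma(s_1)|,\qquad 0\le s_1<s_2\le a'. \tag{16}
$$
This is immediate if $s_2\le a$, so let $s_2>a$.

If $s_1\ge s-R$, regularity gives $|\gamma(s_2)-\gamma(s_1)|\ge(1-1/R)(s_2-s_1)$. The first inequality in (15) then yields (16).

If $s_1<s-R$, isolation gives $|\gamma(s_2)-\gamma(s_1)|\ge R/2-k-H$. Since $|\tilde d(s_2)-d(s_2)|\le2\Lambda H$, the left side of (16) is at most $\Lambda_0|\gamma(s_2)-\gamma(s_1)|+2\Lambda H$. The second inequality in (15) then yields (16).

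*Step 2: every slope signal is realised by a sample.* Fix $\alpha\in\Sigma$. Samples $f_0=f,f_1,\dots,f_{\lceil k/m\rceil}$ will be constructed so that $f_j=f$ on $\gamma([0,a])$ and the run on $f_j$ satisfies
$$
w_j(t+\tau)=c_k\alpha(\tau)v_j(t+\tau),\qquad0<\tau\le jm. \tag{17}
$$
Given $f_j$, extend $d|_{[0,a]}$ by setting
$$
\tilde d(x_j(t+\tau))=d(a)+\int_0^\tau c_k\alpha(\tau')v_j(t+\tau')\,d\tau',\qquad0\le\tau\le(j+1)m .
$$
This defines a $c_k\Lambda$-Lipschitz function on an interval starting at $a$. Its length is at most $H$, because safety gives $v_j\le\bar v$. Step 1 provides a sample $f_{j+1}$ with this profile.

By (17), $f_{j+1}$ and $f_j$ agree on $\gamma([0,x_j(t+jm)])$. Causality gives $v_{j+1}=v_j$ up to time $t+(j+1)m$, which proves (17) for $j+1$. Denote the last sample by $f^\alpha$.

*Step 3: the runs form a $k$-reaction.* Let $z^\alpha(\tau)$ be the value at time $t+\tau$ of the run on $f^\alpha$ when $\tau\le k$, and zero when $\tau>k$. The modified (R1) follows from (17). Safety gives (R3) up to time $k$. By causality and $k\ge\max\{h,m\}$, the prefix is that of $z(t+\cdot)$.

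For (R2), suppose that $\alpha=\alpha'$ on $(0,\tau)$. It suffices to consider $\tau\le k$. The two samples agree on the path travelled by time $t$. If they agree on the path travelled by time $t+\tau'$, their velocities agree until $t+\tau'+m$. By (17), their measured heights then agree until $t+\min\{\tau'+m,\tau\}$.

After finitely many such steps, the samples agree on the path travelled by time $t+\tau$. Causality now gives (R2).

### D. Proof of Proposition 4

Dominated convergence gives (4) for large $W$. Let $G_w$ be the column of $G$ acting on $w$, and let $\psi$ be continuously differentiable with compact support in $[0,\infty)$. Under the hypotheses in (5), integration by parts gives
$$
\|G_w*\dot\xi\|_\infty\le2\Lambda\bar v\|G_w-\psi\|_1+\theta\big(|\psi(0)|+\|\psi'\|_1\big).
$$
Choosing first $\psi$ and then $\theta$ proves (5).

The pauses allow each move to be selected in compliance with the latencies. In a blind move, the value of $t_a$ does not affect $\lambda$ until $t_a+W$. The inputs of the reaction keep their constant values until $t_a+h$ and $t_a+m$, respectively. Thereafter (R2) supplies the required latencies, and determines $v$ and $\alpha$ in successive steps of length $m$. Thus $\pi_\eta$ is a well-defined policy.

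Consider an informed or blind move in isolation. Its signal can be written as
$$
z=\lambda\zeta+(0,0,\dot\xi_0),\qquad
\mathcal G\zeta\in\mathcal Y,\quad|\zeta|\le B,\quad|\xi_0|\le\theta,\quad|\dot\xi_0|\le2\Lambda\bar v, \tag{18}
$$
with $\xi_0=0$ before the move.

For an informed move, $\zeta=(\hat u,\hat v,\hat\sigma\hat v)$, and $\xi_0$ is the prediction error, held constant after the move. Its bound follows from (6).

For a blind move, $\zeta(t)=z^\alpha(t-t_a)$, and $\xi_0$ is the prediction error, held constant after $t_a$. Indeed, $w=\lambda\hat\sigma\hat v+\dot\xi$ before $t_a$. After $t_a$, (R1) gives $w=\alpha\lambda v^\alpha=\lambda w^\alpha$, with $\alpha$, $v^\alpha$ and $w^\alpha$ evaluated at $t-t_a$.

The envelope $\lambda$ takes values in $[0,1-\eta]$ and is $(1/W)$-Lipschitz. By (4),
$$
|\mathcal G(\lambda\zeta)(t)-\lambda(t)(\mathcal G\zeta)(t)|
=\Big|\int_0^\infty G(s)\big(\lambda(t-s)-\lambda(t)\big)\zeta(t-s)\,ds\Big|\le\eta b/3 .
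$$
By (5) and (18), the output of the isolated move is always within $2\eta b/3$ of $(1-\eta)\mathcal Y$. The output of an isolated crawl lies in $(1-\eta)\mathcal Y$.

At any time, all moves before the most recently started one ended at least $W$ earlier. Their supports are disjoint, so their combined contribution is at most $B\int_W^\infty|G|\le\eta b/3$. The total output is therefore within $\eta b$ of $(1-\eta)\mathcal Y$. It lies in $(1-\eta)\mathcal Y+\eta\mathcal Y=\mathcal Y$.

### E. Proof of Main Theorem

*Lower bounds.* Consider case (a), and fix $\varepsilon>0$. Take $k\ge\max\{h,m\}$ from Proposition 2, and then $R$ from Proposition 3. Increase $R$ so that $F$ and $F_0$ vary by at most $\varepsilon$ on intervals of length $1/R$.

Partition $[0,X]$ into cells of length $k$ and a remainder. Call a cell good if it contains a point that is both $R$-regular and $R$-isolated. The other cells have total length $o(X)$.

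For any safe policy, Proposition 3 applies whenever the tip is in a good cell $I$. On that cell, $d'$ differs from its mean by at most $1/R$. By Proposition 2, crossing $I$ takes at least $\int_I(F(d')-2\varepsilon)$. Hence
$$
T^*(f)\ge\int_0^XF(d')\,ds-2\varepsilon X-o(X).
$$
Since $F\ge1/\bar v$ and $\varepsilon$ is arbitrary, this is the lower bound in (7).

The lower bound in (8) follows in the same way from the first claim of Proposition 2. It needs only regularity and satisfaction of the constraints on the actual sample.

*Upper bounds.* Each cycle of $\pi_\eta$ covers an arc $I$ with
$$
1\le|I|\le M':=M+1+2W\bar v .
$$
An informed move lasts $W+MF_0(\hat\sigma)/(1-\eta)$. A blind move lasts $t_a+2W$, where $t_a\le W+|I|F(\hat\sigma)/(1-\eta)$. Including the pauses and the crawl, a cycle lasts at most
$$
C+\frac{|I|\,\Phi(\hat\sigma)}{1-\eta}, \tag{19}
$$
where $\Phi=F_0$ for an informed cycle and $\Phi=F$ for a blind one. In particular, cycle durations are uniformly bounded.

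Fix $R>\max\{M',(M+2\Lambda)/\theta\}$. Call a cycle good if its arc contains an $R$-regular point. In case (b), require this point to be $R$-covered as well. Every arc has length at least one, so only $o(X)$ other cycles occur before the scan is complete. Their total duration is $o(X)$.

Let a good cycle start at $s_0$. Then $d'$ oscillates by at most $1/R$ on $[s_0,s_0+M']$.

If the cycle is blind, $|d'-\hat\sigma|\le1/R$ on this interval. The prediction error up to $t_a$ is at most $M/R<\theta$, so the blind move covers at least $M$. If the cycle is informed, (6) places $\hat\sigma$ within $\theta/M$ of the mean slope on $I$. In both cases,
$$
|I|\ge M,\qquad|d'-\hat\sigma|\le2\theta/M\ \text{ on }I .
$$
The choice of $M$ and the bound $\Phi\ge1/\bar v$ give $C\le\eta\int_I\Phi(d')$ and $\Phi(\hat\sigma)\le(1+\eta)\Phi(d')$ on $I$. Therefore (19) is at most
$$
\frac{1+2\eta}{1-\eta}\int_I\Phi(d')\,ds .
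$$
Summing and using $F_0\le F$ yields
$$
T(\pi_\eta,f)\le\frac{1+2\eta}{1-\eta}\int_0^XF(d')\,ds+o(X). \tag{20}
$$

In case (b), every point of $\gamma([s_0,s_0+M])$ is within $1/R$ of $\gamma([0,s_0])$. Every consistent sample therefore differs from $f$ by at most $2\Lambda/R$ on this arc. With $\hat\sigma$ equal to the mean slope on $[s_0,s_0+M]$, the left side of (6) is at most $(2\Lambda+M)/R<\theta$. Every good cycle is thus informed, and (20) holds with $F_0$ in place of $F$.

By Proposition 4, $T^*(f)\le T(\pi_\eta,f)$ for every $\eta$. Letting $\eta\to0$ after taking the limit along the sequence gives the upper bounds in (7) and (8). Dividing (20), or its version with $F_0$, by the corresponding lower bound gives the stated ratio. ∎
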